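# Optimal Sample Complexity of Energy-Based Adaptive CUR Matrix Decomposition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Energy sampling draws columns of a matrix $A$ with probabilities proportional to their squared residual norms. Xu, Zhao, and Zhang obtained a relative-error CUR decomposition in this way from $c=O(\tau^2\epsilon^{-2}\log(1/\delta))$ columns and $O(c/\epsilon)$ rows, where $\tau\ge k$ is a condition number and $k$ is the target rank. We prove that $t\le k$ rounds of energy sampling give squared error $(1+\epsilon)\|A-A_k\|_F^2+\epsilon^t\|A\|_F^2$, with probability $1-\delta$, from $O((k+\log(1/\delta))/\epsilon)$ columns and rows *in total*. The classical adaptive sampling theorem uses $k/\epsilon$ columns *in every round*. For $t$ up to order $k/\log k$, the resulting relative-error bound is optimal, up to an absolute constant, over all fixed choices of round sizes. We also sharpen the condition-number bound and prove matching worst-case lower bounds for it.

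**INDEX TERMS** CUR decomposition, column selection, energy sampling, adaptive sampling, lower bounds.

## I. INTRODUCTION

A CUR decomposition approximates a data matrix $A$ by a product $CUR$, in which $C$ consists of columns of $A$ and $R$ of rows of $A$. Its accuracy is measured against the best rank-$k$ approximation $A_k$. Leverage score sampling achieves relative error $1+\epsilon$ [2], and the optimal number $O(k/\epsilon)$ of columns and rows is attained in [3], [4]. These methods begin with an exact or approximate singular value decomposition (SVD).

Energy sampling [5] needs only column norms. Its adaptive form [6] works in rounds, recomputing the norms after the columns already chosen have been projected out. Each round costs a pass over the data, so both rounds and columns should be few. Xu, Zhao, and Zhang [1] gave relative-error bounds for energy-based column selection and CUR, with a sample size governed by a condition number of $A_k$.

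Two questions remain. (1) How many columns and rows does energy sampling need in $t$ rounds? (2) Which kind of dependence on the spectrum can extra rounds reduce?

Let $\Lambda=\|A\|_F^2/\|A-A_k\|_F^2$. For $k\ge10t\ln(4t)$, we show that the worst-case answer to the first question is
$$\Theta\Big(\big(k+\ln\tfrac1\delta\big)\max\big\{1/\epsilon,\ (\Lambda/\epsilon)^{1/t}\big\}\Big).$$
The upper bound removes a factor $t$ from the theorem of Deshpande, Rademacher, Vempala, and Wang [6]. Their analysis lets each round face all $k$ leading directions afresh, whereas we prove that the rounds share one budget of order $k$. For the second question, extra rounds quickly reduce the dependence on $\Lambda$, but in terms of conditioning, $k^{1/4}$ rounds are no better than two in the worst case.

Sections II and III give notation and earlier results. Section IV states the new theorems, and Section V compares the bounds. The proofs are in the Appendix.

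## II. NOTATION

Let $A\in\mathbb R^{m\times n}$ have columns $a_j$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$. Let $1\le k\le\operatorname{rank}(A)$, and write
$$A_k=U_k\Sigma_kV_k^T,\qquad E=A-A_k,\qquad \Delta=\|E\|_F^2.$$
The $j$th columns of $V_k^T$ and $E$ are $v_j$ and $e_j$. Thus $a_j=U_k\Sigma_kv_j+e_j$, $\sum_jv_jv_j^T=I$, $EV_k=0$, and $U_k^TE=0$. Define
$$\Lambda=\frac{\|A\|_F^2}{\Delta},\qquad K=\frac{\|A_k\|_F^2}{\sigma_k^2},\qquad h=\sum_{i=1}^k\frac{\sigma_k^2}{\sigma_i^2}.$$
Then $1\le h\le k\le K$, and the parameter of [1] is $\tau^2=Kh$. Throughout, $\epsilon\in(0,1]$, $\delta\in(0,1/2)$, and
$$d=k+\ln(2/\delta).$$

We write $C^+$ for the pseudoinverse, $\preceq$ for the semidefinite order, $\langle\cdot,\cdot\rangle$ for the trace inner product, and $x_+=\max\{x,0\}$. Constants in $O(\cdot)$ are absolute.

The *excess* of a column matrix $C$ is $\operatorname{ex}(C)=\|A_k-CC^+A_k\|_F^2$. Since $EV_k=0$,
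$$\|A-CC^+A\|_F^2\le\|A-CC^+A_k\|_F^2=\Delta+\operatorname{ex}(C).\tag{1}$$
Hence $\operatorname{ex}(C)\le\epsilon\Delta$ implies relative error $1+\epsilon$.

## III. RELATED WORK

### A. THE ENERGY SAMPLING ALGORITHM

The main result of [1] concerns the probabilities
$$p_j=\|\Sigma_kv_j\|_2^2/\|A_k\|_F^2.\tag{2}$$

*Lemma 1 (Energy Sampling [1, Thm. 6]):* If $C$ consists of $c=O(\tau^2\epsilon^{-2}\log(1/\delta))$ independent draws from (2), then $\|A-CC^+A\|_F\le(1+\epsilon)\|A-A_k\|_F$ with probability at least $1-\delta$.

The CUR version [1, Thm. 9] uses $c+c/\epsilon$ rows. The proof covers the SVD-free probabilities $\|a_j\|_2^2/\|A\|_F^2$ when $k=\operatorname{rank}(A)$. Hamm and Huang [7] also treat that exact case, sampling rows and columns independently.

### B. THE ADAPTIVE SAMPLING ALGORITHM

Algorithm 1 is the method of [6], with the round sizes left free.

> **Algorithm 1** Column Selection in $t$ Rounds
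>
> 1. **Input:** $A$ and a *schedule* of positive integers $s_1,\dots,s_t$. Put $c=\sum_is_i$, $Q_0=I$, and $T_0=\|A\|_F^2$.
> 2. For $i=1,\dots,t$, stopping if $T_{i-1}=0$:
>    - Draw $s_i$ columns independently with probabilities $p_j^{(i)}=\|Q_{i-1}a_j\|_2^2/T_{i-1}$.
>    - Let $Q_i$ project onto the orthogonal complement of all columns drawn so far, and put $T_i=\|Q_iA\|_F^2$.
> 3. **Return** the matrix $C$ of drawn columns.

*Lemma 2 (Adaptive Sampling [6]):* If $0<\gamma<1$ and every $s_i\ge k/\gamma$, then
$$\mathbb E\|A-CC^+A\|_F^2\le\frac{\Delta}{1-\gamma}+\gamma^t\|A\|_F^2.$$

The proof multiplies one factor $k/s_i$ per round. The product is at least $(tk/c)^t$, so no schedule removes the factor $t$ from that argument.

Algorithm 1 is also block randomly pivoted Cholesky applied to $A^TA$. For block size $b$, Epperly, Tropp, and Webber [8] obtain expected relative error $1+\epsilon$ from $O(k/\epsilon+(k+b)\log(\Lambda/\epsilon))$ columns. Bounds independent of the spectrum are known when there are at least $k$ rounds [9], [10]. In particular, Epperly [10] needs $O(k/\epsilon+k\sqrt{\log k})$ rounds of one column each. Our main interest is in fewer than $k$ rounds. For the analogous clustering method $k$-means$\|$, Rozhoň [11] showed that convergence is faster than a round-by-round analysis suggests.

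## IV. MAIN RESULT

### A. COLUMN SELECTION VIA ENERGY SAMPLING

*Theorem 3 (Column Selection in $t$ Rounds):* Let $t\ge1$ and $\gamma\in(0,1]$. Run Algorithm 1 with
$$s_i=\Big\lceil\frac{180\,d}{\gamma(t-1)}\Big\rceil\quad(i<t),\qquad s_t=\Big\lceil\frac{2040\,d}{\gamma}\Big\rceil,\tag{3}$$
so that $c\le2220\,d/\gamma+t$. With probability at least $1-\delta$,
$$\operatorname{ex}(C)\le\max\{\gamma\Delta,\ \gamma^t\|A\|_F^2\}.\tag{4}$$
In particular, if $t\le k$ and $\Lambda\le\Lambda_0$, the choice $\gamma=\min\{\epsilon,(\epsilon/\Lambda_0)^{1/t}\}$ gives $\operatorname{ex}(C)\le\epsilon\Delta$ with
$$c=O\big(d\max\{1/\epsilon,\ (\Lambda_0/\epsilon)^{1/t}\}\big).\tag{5}$$

The main tool is an inequality that treats all rounds together. Rounds that are not executed contribute zero to its sum.

*Theorem 4 (A Common Budget for All Rounds):* For every schedule,
$$X=\sum_{i=1}^ts_i\,\frac{(T_i-17\Delta)_+}{T_{i-1}}\qquad\text{satisfies}\qquad\mathbb E\,e^{X/32}\le16^k.$$

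At constant success probability, it also removes the term $k\log(\Lambda/\epsilon)$ from the bound for equal blocks.

*Corollary 5 (Equal Blocks):* Run $2q$ rounds of $b$ draws each, where $qb\ge1500k/\epsilon$ and $q\ge\ln\Lambda/\ln(2/\epsilon)$. Then $\operatorname{ex}(C)\le\epsilon\Delta$ with probability at least $0.9$.

The next theorem improves Lemma 1 in its own parameters. It includes the case $\Delta=0$, where recovery is exact.

*Theorem 6 (Bounds in Terms of Conditioning):* Each of the following gives $\operatorname{ex}(C)\le\epsilon\Delta$ with probability at least $1-\delta$:

- (a) $c=O\big(K(\ln h+\epsilon^{-1}\ln(2/\delta))\big)$ draws, either from (2) or in one round of Algorithm 1;
- (b) two rounds of Algorithm 1, with $s_1=O(K\ln(2h/\delta))$ and $s_2=\lceil120d/\epsilon\rceil$.

*Remark 7:* Lemma 1 uses $Kh\epsilon^{-2}\log(1/\delta)$ columns, so the order in (a) is never larger. For constant $\delta$, and with $\ln k$ in place of $\ln h$, part (a) follows from standard approximate leverage score sampling. The refinements here are the dependence on $h$ and $\delta$, and the lower bounds of Theorem 10.

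### B. ADAPTIVE CUR VIA ENERGY SAMPLING

> **Algorithm 2** CUR in $t$ Rounds
>
> 1. Run Algorithm 1 on $A$ to obtain $C$.
> 2. Run it on $A^T$, with the same schedule, to obtain $R^T$.
> 3. **Return** $C$, $R$, and $U=C^+AR^+$. For a core of rank at most $k$, use $U=C^+(CC^+AR^+R)_kR^+$.

*Theorem 8 (Adaptive CUR):* With schedule (3) and either core, with probability at least $1-2\delta$,
$$\|A-CUR\|_F^2\le\Delta+4\max\{\gamma\Delta,\ \gamma^t\|A\|_F^2\}.$$
With the schedule giving (5), or either schedule of Theorem 6, with probability at least $1-2\delta$,
$$\|A-CUR\|_F^2\le(1+4\epsilon)\|A-A_k\|_F^2.$$

The number of rows equals the number of columns, so the additional factor $1/\epsilon$ in the row count of [1] is also removed.

### C. LOWER BOUNDS

Say that Algorithm 1 *fails* if $\|A-CC^+A\|_F^2>(1+\epsilon)\Delta$. No choice of $U$ and $R$ can then reach that accuracy. Transposition gives the same lower bounds for rows.

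*Theorem 9 (Optimality of Theorem 3):* Let $\epsilon\le1/2$, $\Lambda_0\ge6$, and $k\ge10t\ln(4t)$. For every schedule with
$$c\le\tfrac1{2000}\big(k+\ln\tfrac1\delta\big)\max\{1/\epsilon,\ (\Lambda_0/\epsilon)^{1/t}\},$$
there is a matrix with $\Lambda\le\Lambda_0$ on which Algorithm 1 fails with probability greater than $\delta$.

*Theorem 10 (Worst-Case Optimality of Theorem 6):* Let $k$ exceed a sufficiently large absolute constant, and let $\epsilon\le1/2$, $K_0\ge5k$, and $t\le k^{1/4}$. Suppose that a schedule satisfies one of the following:

- (i) $c\le10^{-3}k/\epsilon$;
- (ii) $t=1$ and $c\le10^{-3}K_0/\epsilon$;
- (iii) $c\le10^{-3}K_0\ln k$.

Then Algorithm 1 fails with probability at least $1/2$ on some matrix with $K\le K_0$.

## V. THEORETICAL COMPARISON

**TABLE 1.** Columns used by energy sampling for relative error $1+\epsilon$ at constant success probability. The $\Theta$ entries are worst cases in the ranges of Theorems 9 and 10.

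| Source | Rounds | Columns |
|---|---|---|
| [1], probabilities (2) | 1 | $O(Kh/\epsilon^2)$ |
| Theorems 6, 10 | 1 | $\Theta(K\ln k+K/\epsilon)$ |
| Theorems 6, 10 | 2 to $k^{1/4}$ | $\Theta(K\ln k+k/\epsilon)$ |
| [6], with a larger last round | $t$ | $O(k/\epsilon+tk(\Lambda/\epsilon)^{1/t})$ |
| Theorems 3, 9 | $t$ | $\Theta(k/\epsilon+k(\Lambda/\epsilon)^{1/t})$ |
| [8], block size $b$ | $c/b$ | $O(k/\epsilon+(k+b)\ln(2\Lambda/\epsilon))$ |
| Corollary 5 | $c/b$ | $O(k/\epsilon+b+b\ln\Lambda/\ln(2/\epsilon))$ |
| [10] | $c$ | $O(k/\epsilon+k\sqrt{\ln k})$ |

For example, fix $\epsilon$ and allow $\lceil\ln\Lambda\rceil\le k$ rounds. The bounds of [6], [8] give $O(k\ln\Lambda)$ columns, and Theorem 3 gives $O(k)$. More generally, when $1+\ln\Lambda/\ln(2/\epsilon)\le t\le k$, energy sampling reaches the optimal count $O(k/\epsilon)$ of the SVD-based methods [3], [4]. These comparisons concern orders of growth. We have not optimized the constants or run experiments.

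## VI. CONCLUSION

The total sample size in the adaptive sampling theorem need not be multiplied by the number of rounds. This gives matching upper and lower bounds for energy-based column selection and CUR in the rank, accuracy, confidence, energy ratio, and number of rounds. The lower bounds concern Algorithm 1 with a schedule fixed in advance. They do not cover schedules chosen from the observed residuals.

## APPENDIX: PROOFS

### A. THE COMMON BUDGET

We realize the draws with exponential clocks, a device also used for $k$-means++ [12]. Give each index $j$ an independent unit-rate Poisson process on $(0,\infty)$, and let $\xi_j$ be its first point.

A *sweep* keeps one pointer $u_j$ on each half-line, initially at $0$. In a *move*, we choose continuous nondecreasing paths $u_j(z)$, $z\ge0$, that start at the current pointers and have unbounded sum. The choice may depend on earlier moves of the sweep. We increase $z$ until some pointer reaches a new point of its process, and record that index.

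By memorylessness, before each move the distances to the next points are independent $\mathrm{Exp}(1)$ variables, given the earlier moves. The chance of meeting no point by time $z$ is therefore $\exp(-\sum_j(u_j(z)-u_j(0)))$. This gives two facts, conditionally on the earlier moves.

- **(P1)** The increase of $\sum_ju_j$ during a move is $\mathrm{Exp}(1)$.
- **(P2)** If $u_j(z)=u_j(0)+zp_j$ for a probability vector $p$, the recorded index has law $p$ and is independent of that increase.

We run two sweeps on the same processes. One constructs weights for the analysis, and the other realizes Algorithm 1. No independence between the two sweeps is needed.

The first uses the lower barrier step of Batson, Spielman, and Srivastava [13], whose proof we include.

*Lemma 11 (Barrier Step [13]):* Let $B\in\mathbb R^{k\times k}$ be symmetric, with $B\succ\ell I$ and $\operatorname{tr}(B-\ell I)^{-1}=1/2$. There are numbers $L_j$ with $\sum_jL_j\ge1/2$ such that, whenever $L_j>0$, the pair $(B+v_jv_j^T/L_j,\ \ell+1)$ satisfies the same hypotheses.

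*Proof:* The eigenvalues $y_i$ of $B-\ell I$ are at least $2$. Put
$$S=(B-(\ell+1)I)^{-1},\qquad\beta=\operatorname{tr}S-\tfrac12=\sum_i\frac1{y_i(y_i-1)},\qquad L_j=\frac{v_j^TS^2v_j}{\beta}-v_j^TSv_j.$$
By Cauchy–Schwarz, $\operatorname{tr}S^2=\beta+\sum_iy_i^{-1}(y_i-1)^{-2}\ge\beta+2\beta^2$. Hence $\sum_jL_j=\operatorname{tr}S^2/\beta-\beta-1/2\ge1/2$. By the Sherman–Morrison formula, the new trace is $\operatorname{tr}S-v_j^TS^2v_j/(L_j+v_j^TSv_j)=1/2$. ∎

The next lemma adds a random cost constraint to the spectral–Frobenius sparsification of [3].

*Lemma 12 (Weights of Small Clock Cost):* There are random weights $\alpha_j\ge0$ and a variable $\Gamma$, distributed as a sum of $4k$ independent $\mathrm{Exp}(1)$ variables, such that almost surely
$$\sum_j\alpha_jv_jv_j^T\succeq I,\qquad\sum_j\alpha_j\xi_j\le8\Gamma,\qquad\sum_j\alpha_j\|e_j\|_2^2\le8\Delta.$$
Consequently, simultaneously for all $Y\succeq0$ with $a_j^TYa_j\le\xi_j$ for every $j$,
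$$\operatorname{tr}(A^TYA)\le16\Gamma+17\Delta\|Y\|_2.\tag{6}$$

*Proof:* Put $q_j=\|e_j\|_2^2/\Delta$, or $q_j=0$ if $\Delta=0$. Start from $B=0$ and $\ell=-2k$, and perform the following step $4k$ times.

Take $L_j$ from Lemma 11 and let $J=\{j:L_j>q_j/4\}$. The indices outside $J$ contribute at most $1/4$ to $\sum_jL_j$, so $\sum_{j\in J}L_j\ge1/4$. Let $p$ be the probability vector proportional to $L_j$ on $J$ and zero elsewhere. Then $p_j\le4L_j$ on $J$. Make the move
$$u_j(z)=\max\{u_j(0),\ zp_j\},$$
and apply the update of Lemma 11 with the recorded index. That index lies in $J$, because its pointer has moved. Indices may repeat.

Let $\Gamma$ be the final value of $\sum_ju_j$. It has the stated law by (P1). Suppose that a move stops at $z$ and records $j$. Then $\xi_j\le zp_j$, and $z=\sum_lzp_l\le\sum_lu_l(z)\le\Gamma$. At that step we therefore have
$$\xi_j/L_j\le4\Gamma,\qquad q_j/L_j\le4.$$
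At the end, $B\succ2kI$. Let $\alpha_j$ be the sum of $1/(2kL_j)$ over the steps that record $j$. The three inequalities follow.

For (6), the first inequality gives $A_kA_k^T\preceq\sum_j\alpha_j(a_j-e_j)(a_j-e_j)^T$. Thus
$$\operatorname{tr}(YA_kA_k^T)\le2\sum_j\alpha_j\big(\xi_j+\|Y\|_2\|e_j\|_2^2\big)\le16\Gamma+16\Delta\|Y\|_2.$$
Finally, $AA^T=A_kA_k^T+EE^T$ and $\operatorname{tr}(YEE^T)\le\Delta\|Y\|_2$. ∎

*Proof of Theorem 4:* Start a second sweep from $0$. Realize round $i$ by $s_i$ moves of type (P2) with $p=p^{(i)}$. Let $G_i$ be the total increase of $\sum_ju_j$ in that round, so pointer $j$ advances by $G_ip_j^{(i)}$. The probabilities depend only on earlier indices. By (P1) and (P2), the indices therefore have the law of Algorithm 1, and given all the indices, $G_i$ has mean $s_i$.

Let $\mathcal I=\{i\ge1:T_i>17\Delta\}$, and define
$$Y=\sum_{i\in\mathcal I}\frac{G_i}{T_{i-1}}\,Q_i.$$
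Note that $Q_i$ is the projector *after* round $i$.

Fix $j$, and let $i^*\ge0$ be the last round at whose end $j$ is still undrawn. For $i>i^*$ we have $Q_ia_j=0$. For all $i$ we have $\|Q_ia_j\|_2\le\|Q_{i-1}a_j\|_2$. Hence
$$a_j^TYa_j\le\sum_{i\le i^*}G_ip_j^{(i)}\le\xi_j,$$
because pointer $j$ has not reached its first point by the end of round $i^*$.

So (6) applies to $Y$. Using $\operatorname{tr}(A^TQ_iA)=T_i$ and $\|Y\|_2\le\sum_{i\in\mathcal I}G_i/T_{i-1}$, we obtain
$$\sum_iG_i\,\frac{(T_i-17\Delta)_+}{T_{i-1}}\le16\Gamma.$$
Given the indices drawn by the algorithm, the left side has mean $X$. Conditional Jensen's inequality yields $\mathbb Ee^{X/32}\le\mathbb Ee^{\Gamma/2}=2^{4k}$. ∎

### B. THE UPPER BOUNDS

The next lemma combines the estimator of [5], [6] with the median-of-means argument of Lugosi and Mendelson [14].

*Lemma 13 (The Last Round):* Given rounds $1,\dots,t-1$, with probability at least $1-\delta/2$,
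$$\operatorname{ex}(C)\le60\,d\,T_{t-1}/s_t.$$

*Proof:* Write $Q=Q_{t-1}$, $T=T_{t-1}$, $s=s_t$, and $g=\lceil2\ln(2/\delta)\rceil\le2d$. Since $\operatorname{ex}(C)=\|Q_tAV_k\|_F^2\le T$, we may assume $T>0$ and $s\ge g$.

For a draw $j$ of the last round, put
$$D=QAV_k-Qa_jv_j^T/p_j^{(t)}.\tag{7}$$
Then $\mathbb ED=0$ and $Q_tD=Q_tAV_k$. Bounding variances by second moments gives
$$\mathbb E\|D\|_F^2\le T\sum_j\|v_j\|_2^2=kT,\qquad\mathbb E\langle F,D\rangle^2\le T\sum_j\|Fv_j\|_2^2=T\|F\|_F^2.$$

Form $g$ disjoint groups of $b=\lfloor s/g\rfloor$ draws, so that $gb\ge s/2$. Let $\bar D_l$ be the average of $D$ over group $l$. Set $\varphi(x)=\min\{x_+,1\}$ and
$$\rho=(\sqrt g+4\sqrt k)\sqrt{\frac T{gb}},\qquad\Phi=\sup_{\|F\|_F\le1}\frac1g\sum_{l=1}^g\varphi\big(\langle F,\bar D_l\rangle/\rho\big).$$
For fixed $F$, each summand has mean at most $\mathbb E|\langle F,\bar D_l\rangle|/(2\rho)\le\sqrt{T/b}/(2\rho)$. Symmetrization with independent signs $\eta_l$, followed by the contraction inequality for the 1-Lipschitz function $\varphi$, gives
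$$\mathbb E\Phi\le\frac{\sqrt{T/b}}{2\rho}+\frac2{g\rho}\,\mathbb E\Big\|\sum_l\eta_l\bar D_l\Big\|_F\le\frac{\sqrt{T/b}}{2\rho}+\frac2\rho\sqrt{\frac{kT}{gb}}=\frac12.$$
Changing one group changes $\Phi$ by at most $1/g$. The bounded differences inequality gives $\mathbb P(\Phi=1)\le e^{-g/2}\le\delta/2$.

If $\operatorname{ex}(C)\ge\rho^2$, take $F=Q_tAV_k/\|Q_tAV_k\|_F$. Then $\langle F,\bar D_l\rangle=\|Q_tAV_k\|_F\ge\rho$ for every $l$, so $\Phi=1$. Finally, $\rho^2\le2(\sqrt2+4)^2dT/s\le60dT/s$. ∎

*Proof of Theorem 3:* By Theorem 4 and Markov's inequality, with probability at least $1-\delta/2$,
$$X\le32\big(k\ln16+\ln(2/\delta)\big)\le89d.$$
Suppose that the first $q\ge1$ rounds have a common size $b$ and that $T_q>34\Delta$. Then $T_i-17\Delta\ge T_i/2$ for $i\le q$. The arithmetic–geometric mean inequality gives
$$X\ge\frac b2\sum_{i=1}^q\frac{T_i}{T_{i-1}}\ge\frac{qb}2\Big(\frac{T_q}{T_0}\Big)^{1/q}.$$
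On the event $X\le89d$, it follows that
$$T_q\le\max\Big\{34\Delta,\ \Big(\frac{178d}{qb}\Big)^qT_0\Big\}.\tag{8}$$
For schedule (3), this gives $T_{t-1}\le\max\{34\Delta,\gamma^{t-1}T_0\}$, which also holds trivially for $t=1$. By Lemma 13, $\operatorname{ex}(C)\le\gamma T_{t-1}/34$ except with probability $\delta/2$. This proves (4), and (5) follows by substitution. ∎

*Proof of Corollary 5:* Take $\delta=0.1$, so $d\le4k$ and $178d/(qb)\le\epsilon/2$. By (8), $T_q\le34\Delta$ with probability at least $0.95$. Condition on the first $q$ rounds, and suppose this bound holds.

For each of the remaining $qb$ draws, form the matrix (7) for its own round, taking zero if the algorithm has stopped. These matrices are martingale differences with second moments at most $34k\Delta$. The projector $Q_{2q}$ maps their average to $Q_{2q}AV_k$. Thus $\mathbb E\operatorname{ex}(C)\le34k\Delta/(qb)\le0.05\,\epsilon\Delta$, and Markov's inequality completes the proof. ∎

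*Proof of Theorem 6:* (a) If Algorithm 1 is used and $\Delta>\|A_k\|_F^2$, then $T_0<2\Delta$. Lemma 13 shows that $\lceil120d/\epsilon\rceil$ draws suffice, which is within the claimed bound. In all other cases the probabilities satisfy
$$2Kp_j\ge\|\Sigma_kv_j\|_2^2/\sigma_k^2\ge\|v_j\|_2^2.$$
For a draw $j$, put $M=v_jv_j^T/(2Kp_j)$ and $W=e_jv_j^T/(2Kp_j)$. Then
$$0\preceq M\preceq I,\qquad\mathbb EM=\frac I{2K},\qquad\mathbb EW=0,\qquad\mathbb E\|W\|_F^2\le\frac\Delta{2K}.$$
The inequality $\|v_j\|_2^4\le\|\Sigma_kv_j\|_2^2\|\Sigma_k^{-1}v_j\|_2^2$ also gives $\operatorname{tr}\mathbb EM^2\le h/(2K)$.

Let $g=\lceil\ln(2/\delta)\rceil$. Draw $2g$ groups of size
$$b=\big\lceil2K\big(64/\epsilon+16g^{-1}\ln h\big)\big\rceil,$$
and put $\mu_0=b/(2K)$ and $\mu=g\mu_0$. The total $2gb$ has the claimed order.

Call a group *good* if its sum of the matrices $W$ has squared Frobenius norm at most $16\mu_0\Delta$. Each group is bad with probability at most $1/16$. Hence at least $g$ groups are good, except with probability $\binom{2g}g16^{-g}\le4^{-g}$.

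Now fix any $g$ groups. Let $N$ be their sum of the matrices $M$, let $Z=\mu I-N$, and let $S=gb\,\mathbb EM^2$. Then $S\preceq\mu I$ and $\operatorname{tr}S\le h\mu$. We follow Minsker's intrinsic dimension argument, as presented in [15, Ch. 7]. For independent symmetric matrices $Z_l$, [15, Lemma 3.5.1] states that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_lZ_l\Big)\le\operatorname{tr}\exp\Big(\sum_l\log\mathbb Ee^{Z_l}\Big).$$
Since $e^x\le1+x+x^2$ for $x\le1$, we have $\log\mathbb Ee^{(\mathbb EM-M)/4}\preceq\mathbb EM^2/16$. Together with $\mathbb EZ=0$ and convexity of the exponential, this gives
$$\mathbb E\operatorname{tr}(e^{Z/4}-I-Z/4)\le\operatorname{tr}(e^{S/16}-I)\le he^{\mu/16}.$$
The trace on the left is nonnegative. If $\lambda_{\min}(N)\le\mu/2$, it is at least $e^{\mu/8}-1-\mu/8\ge e^{\mu/8}/2$. That event therefore has probability at most $2he^{-\mu/16}\le2e^{-4g}$. A union bound over all choices of $g$ groups costs at most $2\cdot4^ge^{-4g}\le4^{-g}$.

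With probability at least $1-2\cdot4^{-g}\ge1-\delta$, there are thus $g$ good groups with $N\succ\mu I/2$. Let $\widetilde W$ be their sum of the matrices $W$, so $\|\widetilde W\|_F\le4g\sqrt{\mu_0\Delta}$. The columns of $U_k\Sigma_kN+\widetilde W$ are combinations of drawn columns. Consequently,
$$\operatorname{ex}(C)\le\|\widetilde WN^{-1}\|_F^2\le64\Delta/\mu_0\le\epsilon\Delta.$$

(b) Apply (a) with accuracy $1$ and failure probability $\delta/2$. By (1), this gives $T_1\le2\Delta$. Then apply Lemma 13. ∎

*Proof of Theorem 8:* Let $P=CC^+$, $P'=R^+R$, $Q=I-P$, and $Q'=I-P'$. Put $x=\|QA_k\|_F$ and $y=\|A_kQ'\|_F$. Every matrix $B=PBP'$ satisfies
$$\|A-B\|_F^2=\|A-PAP'\|_F^2+\|PAP'-B\|_F^2.$$
Hence either core does at least as well as $B=PA_kP'$. For this $B$ we have $A-B=E+F$, where
$$F=QA_k+PA_kQ'=QA_k+A_kQ'-QA_kQ'.$$
The first expression gives $\|F\|_F^2\le x^2+y^2$. In the second, $QA_k$ and $A_kQ'$ are orthogonal to $E$. The remaining term equals $(QU_k\Sigma_k)\Sigma_k^{-1}(\Sigma_kV_k^TQ')$, so its nuclear norm is at most $xy/\sigma_k$. Since $\|E\|_2\le\sigma_k$, we get $|\langle E,F\rangle|\le xy$. Therefore
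$$\|A-CUR\|_F^2\le\Delta+(x+y)^2.$$
Theorem 3 or 6, applied to $A$ and to $A^T$, bounds $x^2$ and $y^2$. ∎

### C. THE LOWER BOUNDS

We use the hard matrix of [9], [3] as a building block. In a block diagonal matrix, a drawn column changes residuals only within its own block.

*Lemma 14 (A Hard Block):* Let $\epsilon\le1/2$, and let $f_0,\dots,f_w$ be orthonormal. Let $H$ be the direct sum of $q$ copies of the matrix with columns $f_0+f_1,\dots,f_0+f_w$. For large $w$, any set of at most $q/(4\epsilon)$ columns leaves squared residual greater than $(1+\epsilon)\|H-H_q\|_F^2$. Also, for fixed $k\ge q$ and large $w$, $\|H-H_k\|_F^2\ge\|H\|_F^2/3$.

*Proof:* Each copy has squared singular values $w+1,1,\dots,1$. Thus $\|H\|_F^2=2qw$ and $\|H-H_k\|_F^2=qw-k$ for $q\le k\le qw$.

Choosing $b$ distinct columns of one copy leaves squared residual $(w-b)(1+1/(b+1))$ in that copy. The average of $b$ over the copies is at most $1/(4\epsilon)$. By convexity, the total residual is at least $(w-q/(4\epsilon))\,q\,(1+4\epsilon/3)$. For large $w$, this exceeds $(1+\epsilon)q(w-1)$. ∎

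*Proof of Theorem 9:* Put $\rho=(\Lambda_0/(12\epsilon))^{1/t}$ and $\omega=\max\{1/\epsilon,\rho\}$. The hypothesis implies that $c\le0.012\,k\omega$ or $c\le0.012\,\omega\ln(1/\delta)$.

*Case 1: $c\le0.012\,k\omega$.* Take $H$ with $q=\lceil k/2\rceil$, scaled so that $\|H\|_F^2=1$. If $\rho\le1/\epsilon$, then $c\le q/(4\epsilon)$. Failure is then certain on $A=H$, which has $\Lambda\le3$.

Assume now that $\rho>1/\epsilon\ge2$. For $1\le i\le t$, set
$$y_i=\epsilon\rho^{t+1-i},\qquad\mu_i=2\sum_{l<i}s_l\rho^{l-i},\qquad k_i=\lceil4\mu_i+2\ln(4t)\rceil.$$
Let $A$ be the direct sum of $H$ and the *levels* $\sqrt{y_i/k_i}\,I_{k_i}$. Since $\sum_i\mu_i\le4c/\rho\le0.048k$,
$$\sum_ik_i\le0.192k+3t\ln(4t)\le k/2.$$
Hence $1/3\le\Delta\le\|H-H_q\|_F^2$. Also $\|A\|_F^2\le1+2\epsilon\rho^t\le\Lambda_0/3$, so $\Lambda\le\Lambda_0$.

Call round $l$ *regular* if $T_{l-1}\ge y_l/2$. Given the past, a draw in a regular round $l$ hits level $i$ with probability at most $2\rho^{l-i}$. It hits $H$ with probability at most $2/(\epsilon\rho)$.

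Let $N_i$ count the hits on level $i$ in regular rounds before round $i$. Successive conditioning gives $\mathbb Ee^{N_i}\le e^{2\mu_i}$, so $\mathbb P(N_i>k_i/2)\le1/(4t)$. Let $N_H$ count the hits on $H$ in regular rounds. Its mean is at most $0.024k/\epsilon$, so $\mathbb P(N_H>q/(4\epsilon))\le1/4$.

With probability at least $1/2$, none of these events occurs. By induction every round is then regular, since at least half of level $i$ is undrawn when round $i$ starts. At most $q/(4\epsilon)$ columns of $H$ are therefore drawn, and Lemma 14 gives failure.

*Case 2: $c\le0.012\,\omega\ln(1/\delta)$.* Suppose first that $\rho>1/\epsilon$. Let $A$ be diagonal with squared entries $2\epsilon\rho^{t+1-i}$ for $1\le i\le t+1$, followed by $w$ squared entries $1/w$. For large $w$, we have $1/2\le\Delta\le1$. Also $\|A\|_F^2\le1+4\epsilon\rho^t\le\Lambda_0/2$, so $\Lambda\le\Lambda_0$.

If columns $i,\dots,t+1$ are undrawn when round $i$ starts, each draw of that round hits one of $i+1,\dots,t+1$ with probability at most $1/\rho$. So column $t+1$ is never drawn with probability at least $(1-1/\rho)^c\ge e^{-2c/\rho}>\delta$. The squared residual is then at least $2\epsilon+1-c/w$, which exceeds $(1+\epsilon)\Delta$ for large $w$.

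If $\rho\le1/\epsilon$, delete the first $t$ diagonal entries, so that $\Lambda\le4$. The small entries always leave squared residual at least $1/2$. The column of energy $2\epsilon$ is thus missed with probability at least $(1+4\epsilon)^{-c}>\delta$, and failure follows as before. ∎

*Proof of Theorem 10:* (i) Take $A=H$ with $q=k$. Then $K=k$, and Lemma 14 applies.

(ii) Take $H$ with $q=k-1$, and append a $1\times1$ block whose square is $(K_0-k+1)(w+1)$. Then $K=K_0$ and $\Delta=\|H-H_q\|_F^2$. A draw hits $H$ with probability at most $2.5q/K_0$. Markov's inequality and Lemma 14 give failure with probability at least $0.99$.

(iii) Let $b=\lfloor k/2\rfloor$, and define $\lambda\ge2$ by $b(2\lambda+1)=K_0/2$. For small $\theta>0$, let $A$ be the direct sum of $b$ blocks, the $l$th having columns
$$x_l=(\sqrt\lambda,0,0)^T,\qquad y_l=(\sqrt\lambda,\theta^l,\theta^{b+1})^T,\qquad z_l=(0,1,0)^T.$$
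If $k$ is odd, append the block $(1)$. Setting the third coordinates to zero shows that $\Delta\le b\theta^{2b+2}$. As $\theta\to0$, $A$ tends to a rank-$k$ matrix whose nonzero squared singular values are $2\lambda$ and $1$. For small $\theta$ we thus have $K\le K_0$ and $\|A\|_F^2\le3b\lambda$.

If $c\le b/2$, some block is never touched and failure is certain. Otherwise, let $i$ be the first round with $s=s_i>b/(2t)$, and condition on the earlier rounds. At least $b/2$ blocks are untouched, so $T_{i-1}\ge K_0/4$. In each untouched block, $x_l$ and $y_l$ each have probability at least $1/(3b)$, and $z_l$ has probability at most $4/K_0$.

Realize round $i$ as the first $s$ marks of a unit-rate Poisson process with independent marks of law $p^{(i)}$. Its $s$th arrival lies in $[s/2,2s]$ with probability $1-O(1/s)$. For each untouched block, consider the event that $x_l$ and $y_l$ appear by time $s/2$ and $z_l$ does not appear by time $2s$. These events are independent, and each has probability at least
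$$\big(1-e^{-1/(12t)}\big)^2e^{-8s/K_0}\ge(24t)^{-2}k^{-0.008}.$$
The expected number that occur is $\Omega(k^{0.49})$, whereas $t\le k^{1/4}$. Call a block *special* if $x_l$ and $y_l$, but not $z_l$, have been drawn by the end of round $i$. For large $k$, Chebyshev's inequality shows that at least $t$ blocks are special with probability at least $3/4$, uniformly in small $\theta$.

In a special block, the squared residual of $z_l$ is
$$\frac{\theta^{2b+2}}{\theta^{2l}+\theta^{2b+2}}\in\Big[\tfrac12\theta^{2(b+1-l)},\ \theta^{2(b+1-l)}\Big].$$
In any later round, every undrawn special $z_l$ other than the one with largest $l$ therefore has probability at most $2\theta^2$. Except with probability $2bc\theta^2$, each of the at most $t-1$ later rounds draws at most one special $z_l$. One of them then survives, leaving squared residual at least $\theta^{2b}/2$. For sufficiently small $\theta$, this exceeds $2\Delta$ and $2bc\theta^2\le1/4$. ∎

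## REFERENCES

[1] L. Xu, X. Zhao, and Y. Zhang, "Energy-based adaptive CUR matrix decomposition," *IEEE Access*, vol. 11, 2023, doi: 10.1109/ACCESS.2023.3251744.

[2] P. Drineas, M. W. Mahoney, and S. Muthukrishnan, "Relative-error CUR matrix decompositions," *SIAM J. Matrix Anal. Appl.*, vol. 30, no. 2, pp. 844–881, 2008.

[3] C. Boutsidis, P. Drineas, and M. Magdon-Ismail, "Near-optimal column-based matrix reconstruction," *SIAM J. Comput.*, vol. 43, no. 2, pp. 687–717, 2014.

[4] C. Boutsidis and D. P. Woodruff, "Optimal CUR matrix decompositions," *SIAM J. Comput.*, vol. 46, no. 2, pp. 543–589, 2017.

[5] A. Frieze, R. Kannan, and S. Vempala, "Fast Monte-Carlo algorithms for finding low-rank approximations," *J. ACM*, vol. 51, no. 6, pp. 1025–1041, 2004.

[6] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, "Matrix approximation and projective clustering via volume sampling," *Theory Comput.*, vol. 2, pp. 225–247, 2006.

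[7] K. Hamm and L. Huang, "Stability of sampling for CUR decompositions," 2020, *arXiv:2001.02774*.

[8] E. N. Epperly, J. A. Tropp, and R. J. Webber, "Embrace rejection: Kernel matrix approximation by accelerated randomly pivoted Cholesky," 2024, *arXiv:2410.03969*.

[9] A. Deshpande and S. Vempala, "Adaptive sampling and fast low-rank matrix approximation," in *Proc. APPROX-RANDOM*, 2006.

[10] E. N. W. Epperly, "A new analysis of the randomly pivoted Cholesky algorithm," 2026, *arXiv:2608.20633*.

[11] V. Rozhoň, "Simple and sharp analysis of k-means||," in *Proc. ICML*, 2020.

[12] K. Makarychev, A. Reddy, and L. Shan, "Improved guarantees for k-means++ and k-means++ parallel," in *Proc. NeurIPS*, 2020.

[13] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, pp. 1704–1721, 2012.

[14] G. Lugosi and S. Mendelson, "Sub-Gaussian estimators of the mean of a random vector," *Ann. Statist.*, vol. 47, no. 2, pp. 783–794, 2019.

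[15] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, nos. 1–2, pp. 1–230, 2015.
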